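# No Finite Sequence of SVDs Computes the Best Rank-1 Approximation of a Generic Tensor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Finite algorithms such as THOSVD, ST-HOSVD and SeROAP estimate the best rank-1 approximation of a tensor by chaining singular value decompositions (SVDs). We prove that no algorithm of this kind is exact. Fix any real or complex format of order at least three, with all dimensions at least two. An algorithm performing finitely many exact arithmetic operations, sign tests and SVDs of any size misses the best rank-1 approximation, and every other stationary point, for almost every input. We give the algebraic degree $D$ of the complex problem as a sum of squared derangement numbers, and show that in both fields the Galois group is the full symmetric group. If radicals and roots of polynomials of degree below $D$ are also allowed, exact computation is possible, up to a null set, precisely for the tensors having $D$ stationary points. Among Gaussian cubical tensors of fixed order, these are exponentially rare. Finally, at a uniform rank smaller than all dimensions, every SVD algorithm with a bounded number of steps misses the optimal CP, Tucker or tensor-train error on an open set.**

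***Index Terms*—rank-1 approximation; tensor; singular value decomposition; finite algorithm; Galois group.**

## I. Introduction

Rank-1 approximation is the elementary step of deflation methods for the canonical polyadic (CP) decomposition [1], [2]. Over the complex field, it also defines the geometric measure of entanglement [3]. Given $\mathcal T\in\mathbb K^{I_1\times\cdots\times I_N}$, with $\mathbb K=\mathbb R$ or $\mathbb C$, the problem is

$$p^{\min}=\min_{a_1,\dots,a_N}\|\mathcal T-a_1\otimes\cdots\otimes a_N\|. \tag{1}$$

For $N=2$, one SVD solves it. For $N\ge3$, iterative methods such as alternating least squares (ALS) are started from the output of a finite algorithm built on SVDs. The truncated higher-order SVD (THOSVD) [4] was followed by its sequential version ST-HOSVD [5], and then by the SeROAP algorithm of da Silva, Comon and de Almeida [1]. For three-way tensors, each is at least as accurate as its predecessor. This raises the question of whether some longer sequence of SVDs and projections, perhaps on much larger matrices, ends at the solution of (1).

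The NP-hardness of (1) [6] does not answer this question. It concerns running time as the dimensions grow, and says nothing about a fixed format or about local minima. The number of critical points does not answer it either. Friedland and Ottaviani computed this number for $\mathbb K=\mathbb R$ [7], but an SVD of unrestricted size produces numbers of arbitrarily large degree. For $\mathbb K=\mathbb C$, the optimal value is known to satisfy a polynomial equation [8], and such problems are the subject of Furchì's Hermitian distance degree (see [9] and its references). We know of no general formula for the degree in this case, and of no determination of the Galois group for all formats in either field.

The closest work is that of Nistér, Hartley and Stewénius [10]. They used Galois theory to prove lower bounds for a machine equipped with radicals, SVDs and polynomial roots of bounded degree. They applied the method to two problems in computer vision, of degrees 6 and 10. Our extended model and the field-theoretic argument for Theorem 8(a), (b) are theirs.

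We answer the question negatively for every format with $N\ge3$ and all $I_n\ge2$, in both fields, in exact arithmetic. We first find the degree $D$ of the problem (Theorem 2) and prove that its Galois group is $S_D$ (Theorem 5). We then show that any finite algorithm made of arithmetic, sign tests and SVDs fails for almost every tensor (Theorem 7). Theorem 8 determines, up to a null set, what radicals and root finding add, and Proposition 9 shows that the gain is exponentially small for large cubical Gaussian tensors. Section V treats higher ranks.

## II. Algorithm Classes and Critical Points

Throughout, $N\ge3$, $I_n\ge2$ and $\beta=\dim_{\mathbb R}\mathbb K\in\{1,2\}$. Tensor indices start at $0$, and $e_0,e_1,\dots$ are the canonical vectors.

A *stationary point* of (1) is a nonzero rank-1 tensor $\mathcal X$ such that $\mathcal T-\mathcal X$ is orthogonal to the tangent space at $\mathcal X$ of the rank-1 manifold. Its *energy* is $\|\mathcal X\|^2=\|\mathcal T\|^2-\|\mathcal T-\mathcal X\|^2$. Nonzero fixed points of ALS are stationary. For $\mathcal T\neq0$, the best rank-1 approximations are the stationary points of largest energy.

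### A. SVD algorithms

An *SVD algorithm* is a computation tree whose input is the list of real coordinates of $\mathcal T$. It may use countably many real constants. Each step is one of the following:

- an arithmetic operation;
- a sign test, followed by branching;
- an *eigenvalue step*, which returns the eigenvalues of a real symmetric matrix of any size whose entries have already been computed.

A run must stop to produce an output, but its length may depend on $\mathcal T$. The algorithm is *bounded* if the tree is finite.

The singular values of a real or complex matrix are eigenvalues of an associated real symmetric matrix. In particular, norms are available. Singular vectors then follow by Gaussian elimination and Gram–Schmidt orthonormalization, which also fixes their choice when they are not unique. Hence THOSVD, ST-HOSVD and SeROAP are SVD algorithms. They remain so when one tries all mode orderings, keeps the best candidate, and appends ALS or Newton iterations with a stopping test.

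### B. Extended algorithms

An *extended algorithm of degree $d$* has two further kinds of steps. It may extract complex radicals of any order, and it may find all roots of a complex polynomial of degree at most $d$. Results are returned as real and imaginary parts. This covers Cholesky factorizations of any size and nonsymmetric eigenproblems of size at most $d$.

### C. Critical points

We complexify the problem as in [11]. Let $V=\mathbb C^{I_1\times\cdots\times I_N}$ carry the bilinear form $\mathcal A\cdot\mathcal B=\sum_i\mathcal A_i\mathcal B_i$, and let $S\subset V$ be the set of nonzero rank-1 tensors.

- For $\mathbb K=\mathbb R$, put $W=V$, $M=S$ and $(\mathcal A|\mathcal B)=\mathcal A\cdot\mathcal B$.
- For $\mathbb K=\mathbb C$, put $W=V\times V$, $M=S\times S$ and $((\mathcal A,\mathcal A')|(\mathcal B,\mathcal B'))=\frac12(\mathcal A\cdot\mathcal B'+\mathcal A'\cdot\mathcal B)$. A tensor $\mathcal A$ is identified with $(\mathcal A,\mathcal A^*)$, where $*$ is conjugation.

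In both cases the tensors over $\mathbb K$ are the real points of $W$, and we call them *inputs*. Their real coordinates extend to orthonormal coordinates on $W$.

A point $\mathcal X\in M$ has $\beta N$ *factors*, each defined up to scale. They form a point $[\mathcal X]$ in a product $\mathbb P$ of projective spaces. Let $L_{\mathcal X}$ be the tangent space of $M$ at $\mathcal X$, and define

$$Z=\{(\mathcal X,\mathcal T)\in M\times W:\ (\mathcal X|\mathcal X)\ne0,\ \ \mathcal T-\mathcal X\perp L_{\mathcal X}\}.$$

If $(\mathcal X,\mathcal T)\in Z$, we call $\mathcal X$ a *critical point* of $\mathcal T$, with energy $(\mathcal X|\mathcal X)$. The real critical points of an input are its stationary points.

Being an affine bundle over an open subset of $M$, the variety $Z$ is smooth and irreducible, of dimension $\dim W$. The projection $\pi:Z\to W$ is a local isomorphism exactly where $\mathcal X$ is a nondegenerate critical point of $(\mathcal T-\mathcal X|\mathcal T-\mathcal X)$. This holds at $(\mathcal X,\mathcal X)$ for real $\mathcal X$. Hence a *general* $\mathcal T$, meaning one outside a proper algebraic subset, has a constant finite number $D$ of critical points, all nondegenerate.

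The image of $d\pi$ at $(\mathcal X,\mathcal T)$ always contains $L_{\mathcal X}^\perp$. At a degenerate point it is a proper subspace. Therefore, for $\mathcal V\neq0$,

$$\mathcal X\text{ degenerate and }\ \mathcal V^\perp\subset\operatorname{im}d\pi\quad\Longrightarrow\quad\mathcal V\in L_{\mathcal X}. \tag{2}$$

The scales can be eliminated. Write $\mathcal U=\otimes_nu_n$ and $\mathcal U'=\otimes_nu'_n$. For $\mathbb K=\mathbb R$, a critical point $a\,\mathcal U$ has $a=\mathcal T\cdot\mathcal U/\mathcal U\cdot\mathcal U$. For $\mathbb K=\mathbb C$, a critical point $(a\,\mathcal U,a'\mathcal U')$ of $(\mathcal T,\mathcal T')$ has $a=\mathcal T\cdot\mathcal U'/\mathcal U\cdot\mathcal U'$ and $a'=\mathcal T'\cdot\mathcal U/\mathcal U\cdot\mathcal U'$. The energies are, respectively,

$$\psi=\frac{(\mathcal T\cdot\mathcal U)^2}{\prod_nu_n\cdot u_n}\qquad\text{and}\qquad\psi=\frac{(\mathcal T\cdot\mathcal U')(\mathcal T'\cdot\mathcal U)}{\prod_nu_n\cdot u'_n}. \tag{3}$$

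Denote by $\ell_j$ the $\beta$ distinct factors of the numerator, and by $q_n$ the $N$ factors of the denominator. Let $\Delta\subset\mathbb P$ be the union of their zero sets. The map $\mathcal X\mapsto[\mathcal X]$ is a bijection from the critical points of $\mathcal T$ onto the zeros of $d\log\psi$ in $\mathbb P\setminus\Delta$, and it preserves nondegeneracy. In particular, a critical point of $\mathcal T$ is determined by its factors.

## III. Theoretical Analysis

### A. The degree

Let $\Sigma\subset W$ be the set of $\mathcal T$ for which, at some point of $\mathbb P$, those of the $\ell_j,q_n$ that vanish have linearly dependent differentials. The hypersurfaces $q_n=0$ are smooth and involve disjoint variables, and the $\ell_j$ move in linear systems without base points. By Bertini's theorem, $\Sigma$ is a proper algebraic subset.

**Lemma 1.** *(i) The map $\pi$ is proper over $W\setminus\Sigma$. (ii) At a general point of an irreducible hypersurface contained in $\Sigma$, each of the $\beta$ components of the normal vector has rank at most one.*

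*Proof.* (i) Let $(\mathcal X_i,\mathcal T_i)\in Z$, with $\mathcal T_i\to\mathcal T\notin\Sigma$ and $[\mathcal X_i]\to p$. Near $(p,\mathcal T)$,

$$d\log\psi=\sum_fm_f\,\frac{df}{f}+\text{a holomorphic form},$$

where $f$ runs over the $\ell_j,q_n$ vanishing at $(p,\mathcal T)$, and $m_f\ne0$. The $df$ are independent. If the sum were nonempty, the form would be unbounded along the sequence, on which it vanishes. So $p\notin\Delta$, and the formulas for the scales show that $(\mathcal X_i,\mathcal T_i)$ converges in $Z$.

(ii) In an affine chart of $\mathbb P$, consider the triples $(\mathcal T,p,c)$ with $c\ne0$, $c_ff(p)=0$ for all $f$, and $\sum_fc_f\,d_pf=0$. Some smooth stratum of this set dominates the hypersurface. By generic smoothness, over a general $\mathcal T$ there is a triple through which every tangent vector $\dot{\mathcal T}$ to the hypersurface lifts to a curve of triples.

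Along such a curve, $f(p)=0$ for each $f$ with $c_f\ne0$. Differentiate these equations, multiply by $c_f$ and add. The terms in $\dot p$ cancel, which leaves $\sum_jc_{\ell_j}\ell_j(\dot{\mathcal T},p)=0$. Some $c_{\ell_j}$ is nonzero, because the $dq_n$ are independent. The normal is therefore a multiple of $\mathcal U$ if $\beta=1$, and of the form $(c\,\mathcal U,c'\mathcal U')$ if $\beta=2$. □

Let $E(j_1,\dots,j_N)$ be the number of rearrangements of the word $1^{j_1}\cdots N^{j_N}$ in which no position keeps its letter. MacMahon's master theorem gives (see [12])

$$G(t):=\sum_jE(j)\,t^j=\Big[\Big(1-\sum_n\frac{t_n}{1+t_n}\Big)\prod_n(1+t_n)\Big]^{-1}. \tag{4}$$

**Theorem 2.** *The number of critical points of a general $\mathcal T$ is*

$$D=\sum_{j_1=0}^{I_1-1}\cdots\sum_{j_N=0}^{I_N-1}E(j_1,\dots,j_N)^\beta. \tag{5}$$

For $\beta=1$, this is the Friedland–Ottaviani number [7] in the form given in [12]. In all cases $D\ge6$.

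*Proof.* We use the logarithmic Chern class method of [13]. For general $\mathcal T$, the divisor $\Delta$ has simple normal crossings. The section $d\log\psi$ of $\Omega^1_{\mathbb P}(\log\Delta)$ has nonzero residues, so it has no zero on $\Delta$. Its other zeros are simple. Thus $D$ is the top Chern number of this bundle, whose total Chern class is $c(\Omega^1_{\mathbb P})\prod_f(1-[f=0])^{-1}$.

Let $h_n,h'_n$ be the hyperplane classes. For $\beta=1$ and $\beta=2$ respectively, $D$ is the coefficient of $\prod_nh_n^{I_n-1}$ or of $\prod_n(h_nh'_n)^{I_n-1}$ in

$$\frac1{1-\sum h_n}\prod_n\frac{(1-h_n)^{I_n}}{1-2h_n},\qquad\frac1{(1-\sum h_n)(1-\sum h'_n)}\prod_n\frac{(1-h_n)^{I_n}(1-h'_n)^{I_n}}{1-h_n-h'_n}.$$

Write the coefficient as a residue, and substitute $h_n=t_n/(1+t_n)$ and $h'_n=t'_n/(1+t'_n)$. In each mode,

$$\frac{(1-h)^I\,dh}{h^I}=\frac{dt}{t^I(1+t)^2},\qquad\frac1{1-2h}=\frac{1+t}{1-t},\qquad\frac1{1-h-h'}=\frac{(1+t)(1+t')}{1-tt'}.$$

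By (4), $D$ is the coefficient of $\prod_nt_n^{I_n-1}$ in $G(t)/\prod_n(1-t_n)$, or that of $\prod_n(t_nt'_n)^{I_n-1}$ in $G(t)G(t')/\prod_n(1-t_nt'_n)$. Both statements are (5). □

### B. The Galois group

A tangent vector to $S$ at $\mathcal X=\otimes_nx_n$ has the form $\mathcal V=\sum_nx_1\otimes\cdots\otimes v_n\otimes\cdots\otimes x_N$. We call it *full* if no $v_n$ is a multiple of $x_n$. A tangent vector to $S\times S$ is full if both of its components are. Fullness is an open condition on the tangent bundle.

**Lemma 3.** *Let $\mathcal X,\mathcal Y\in M$. (i) If they share no factor, then $L_{\mathcal X}\cap L_{\mathcal Y}=0$. (ii) If $\mathcal V\in L_{\mathcal X}$ is full, then its components have rank greater than one, and $\mathcal V\in L_{\mathcal Y}$ implies $[\mathcal Y]=[\mathcal X]$.*

*Proof.* It suffices to treat $M=S$. Choose bases in which $x_n=e_0$, and $y_n=e_0$ or $e_1$ up to scale. Each tangent space is spanned by the basis tensors whose multi-index lies within Hamming distance one of that of its base point. Under (i), the two centers are at distance $N\ge3$, so the two balls are disjoint.

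For (ii), the first unfolding of $\mathcal V$ has rank two. Suppose $\mathcal V\in L_{\mathcal Y}$ and $[\mathcal Y]\ne[\mathcal X]$. By (i), the two points agree in some mode $n$. A multi-index lying in both balls is zero in mode $n$, since otherwise it would agree with both centers in all other modes. Hence $v_n$ is a multiple of $x_n$, a contradiction. □

**Lemma 4.** *There are an input $\mathcal T_0$, a stationary point $\mathcal X_0$ of it, and a holomorphic function $\delta$ near $\mathcal T_0$, real on inputs, with $\delta(\mathcal T_0)=0$ and $d\delta(\mathcal T_0)\ne0$, such that the following hold for $\mathcal T$ near $\mathcal T_0$. Write $H=\{\delta=0\}$.*

*(i) If $\mathcal T\notin H$, it has exactly two critical points near $\mathcal X_0$. They share no factor and are exchanged by a small loop around $H$. They are not real if $\mathcal T$ is an input with $\delta(\mathcal T)<0$.*

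*(ii) If $\mathcal T\in H$, it has exactly one critical point $\mathcal X(\mathcal T)$ near $\mathcal X_0$. This point is degenerate, and the normal to $H$ at $\mathcal T$ is a full vector of $L_{\mathcal X(\mathcal T)}$.*

*Proof.* Let $\mathcal E_J$ be the basis tensor with index $1$ in the modes of $J$ and index $0$ elsewhere. Put

$$\mathcal X_0=\mathcal E_\emptyset,\qquad\mathcal V_0=\sum_n\mathcal E_{\{n\}},\qquad\mathcal T_0=\mathcal E_\emptyset+\frac1{N-1}\sum_{|J|=2}\mathcal E_J+\mathcal E_{\{1,2,3\}}.$$

Use the chart $u_n=e_0+z_n$ with $z_n\perp e_0$, and let $\xi_n$ be the $e_1$-coordinate of $z_n$. On real points of $\mathbb P$, for $\mathcal T=\mathcal T_0$,

$$\log\psi=\frac2{N-1}\operatorname{Re}\sum_{n<m}\xi_n\xi_m-\sum_n\|z_n\|^2+2\operatorname{Re}(\xi_1\xi_2\xi_3)+O(\|z\|^4).$$

On the real parts of the $\xi_n$, the quadratic form has a simple eigenvalue $0$, and its other eigenvalues equal $-N/(N-1)$. On the imaginary parts, when $\beta=2$, the eigenvalues are $-2$ and $-(N-2)/(N-1)$. All remaining eigenvalues equal $-1$. Since $N\ge3$, the kernel is the real line $\xi_1=\cdots=\xi_N=\xi$. On this line the cubic term is $2\xi^3$.

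Complete $\xi$ by coordinates $\zeta$ along the other eigenvectors. Solve $\partial_\zeta\log\psi=0$ for $\zeta=\zeta(\xi,\mathcal T)$ by the implicit function theorem, and substitute into $\log\psi$. This gives a holomorphic function $g(\xi,\mathcal T)$, real on real points, whose critical points in $\xi$ correspond to the critical points of $\mathcal T$ near $\mathcal X_0$. We have $\zeta(\xi,\mathcal T_0)=O(\xi^2)$ and $g(\xi,\mathcal T_0)=2\xi^3+O(\xi^4)$. The Weierstrass preparation theorem yields

$$\partial_\xi g=\text{unit}\cdot\big((\xi-b(\mathcal T))^2-\delta(\mathcal T)\big),$$

where $b$ and $\delta$ are real on inputs and vanish at $\mathcal T_0$. By (3), the differential of $\mathcal T\mapsto\partial_\xi g(0,\mathcal T)$ at $\mathcal T_0$ is $2(\mathcal V_0|\cdot)$. So $d\delta(\mathcal T_0)$ is a nonzero multiple of $(\mathcal V_0|\cdot)$.

The critical points are at $\xi=b\pm\sqrt\delta$. Every factor has a nonzero derivative along the curve $\xi\mapsto(\xi,\zeta(\xi,\mathcal T))$, so two distinct nearby points of this curve share no factor. This proves (i).

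On $H$, the double point $\mathcal X(\mathcal T)$ depends holomorphically on $\mathcal T$. The image of $d\pi$ therefore contains the tangent hyperplane of $H$, and (2) places the normal in $L_{\mathcal X(\mathcal T)}$. At $\mathcal T_0$ the normal is the full vector $\mathcal V_0$, so it is full nearby. □

**Theorem 5.** *There is an irreducible polynomial $P(\mathcal T,z)$ with real coefficients, of degree $D$ in $z$, with the following properties.*

*(i) For general $\mathcal T$, its roots are simple and are the energies of the critical points. The critical point of energy $z$ is*

$$\mathcal X=-\nabla_{\mathcal T}P\,/\,(2\,\partial_zP). \tag{6}$$

*(ii) Its Galois group over $\mathbb C(\mathcal T)$ is the symmetric group $S_D$.*

*(iii) It has a non-real root for all inputs in some nonempty open set.*

Up to the substitution $z\mapsto\|\mathcal T\|^2-z$, this is the distance polynomial of [14].

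*Proof.* Let $\Omega\subset W$ be a Zariski open set over which $\pi$ is a $D$-sheeted covering, and let $\Gamma$ be the monodromy group. It is transitive because $Z$ is irreducible. After shrinking $\Omega$, two local sheets that share a given factor at one point share it identically. The relation of sharing a given factor is then $\Gamma$-invariant. Following the strategy of [15], we show that $\Gamma$ contains a transposition and is 2-transitive.

*Step 1: a transposition.* The degenerate points form a proper algebraic subset $Z_{\rm deg}\subset Z$, and $H\subset\pi(Z_{\rm deg})$. So the Zariski closure $\bar H$ of the germ $H$ is an irreducible hypersurface. Take $\mathcal T\in H$ general in $\bar H$, with normal $\mathcal V$. Since $\mathcal V$ is full, Lemmas 1(ii) and 3(ii) give $\bar H\not\subset\Sigma$. Hence $\mathcal T\notin\Sigma$, and $\pi$ is proper near $\mathcal T$.

Let $\mathcal Y$ be any degenerate critical point of $\mathcal T$. Stratify $Z_{\rm deg}\cap\pi^{-1}(\bar H)$ into smooth pieces. As $\mathcal T$ is general, the piece containing $(\mathcal Y,\mathcal T)$ maps submersively to $\bar H$ at that point. By (2), $\mathcal V\in L_{\mathcal Y}$. Lemma 3(ii) gives $[\mathcal Y]=[\mathcal X(\mathcal T)]$, and so $\mathcal Y=\mathcal X(\mathcal T)$.

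All other critical points of $\mathcal T$ are thus nondegenerate. By properness, a small loop around $H$ at $\mathcal T$ fixes all sheets except the two of Lemma 4(i). It transposes two points that share no factor.

*Step 2: distinct critical points share no factor.* By transitivity, every point $\mathcal X$ of a fiber over $\Omega$ has a partner $\tilde{\mathcal X}$, sharing no factor with it, such that the transposition $(\mathcal X\ \tilde{\mathcal X})$ belongs to $\Gamma$. Suppose that $\mathcal Y\ne\mathcal X$ shares a factor with $\mathcal X$. Then $\mathcal Y\neq\tilde{\mathcal X}$, so the transposition fixes $\mathcal Y$. By invariance, $\mathcal Y$ shares the same factor with $\tilde{\mathcal X}$. Then $\mathcal X$ and $\tilde{\mathcal X}$ share it, a contradiction.

*Step 3: 2-transitivity.* Consider the triples $(\mathcal X,\mathcal Y,\mathcal T)$ in which $\mathcal X$ and $\mathcal Y$ are critical points of $\mathcal T$ sharing no factor. By Lemma 3(i), the two systems of linear conditions on $\mathcal T$ are independent. These triples therefore form an affine bundle over an open subset of $M\times M$, which is irreducible. By Step 2, its part over $\Omega$ is the covering by ordered pairs of distinct critical points. This covering is connected, so $\Gamma$ is 2-transitive. It contains one transposition, hence all of them, and $\Gamma=S_D$.

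*Step 4: the polynomial.* On a local sheet $\mathcal X(\mathcal T)$, the energy is $z=(\mathcal T|\mathcal T)-(\mathcal T-\mathcal X|\mathcal T-\mathcal X)$. Criticality gives $\nabla z=2\mathcal X$, so distinct sheets have distinct energy functions $z_i$. The coefficients of $\prod_i(z-z_i(\mathcal T))$ are real rational functions of $\mathcal T$. Clearing their least common denominator defines $P$, and implicit differentiation gives (6). The Galois group equals the monodromy group [15], which proves (ii) and irreducibility.

Finally, conjugation permutes the critical points of an input and conjugates their energies. For a general input the energies are distinct, so a critical point is real exactly when its energy is. Thus (iii) follows from Lemma 4(i). □

### C. SVD algorithms are almost never exact

Given an algorithm, let $k\subset\mathbb R$ be a countable field containing its constants, the coefficients of $P$, and those of a nonzero real polynomial vanishing on the exceptional set of Theorem 5(i). An input is *generic* if its real coordinates are algebraically independent over $k$. Almost every input is generic. For such an input, $k(\mathcal T)$ is a rational function field, and $P(\mathcal T,\cdot)$ has Galois group $S_D$ over it.

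Call $Q(\mathcal T,z)$ *real-rooted* if, for every input $\mathcal T$, the polynomial $Q(\mathcal T,\cdot)$ is zero or has no non-real root. The next lemma is the classical fact that eigenvalues of symmetric matrices are totally real, applied along a run.

**Lemma 6.** *Suppose that an SVD algorithm computes the number $y$ on a generic input $\mathcal T$. If $Q\in k[\mathcal T,z]$ is irreducible and $Q(\mathcal T,y)=0$, then $Q$ is real-rooted.*

*Proof.* The numbers computed in the run generate a finite extension $F$ of $k(\mathcal T)$. Let $\mathcal T^\dagger$ be another generic input, and let $y^\dagger\in\mathbb C$ be a root of $Q(\mathcal T^\dagger,\cdot)$. By irreducibility, there is an embedding of $k(\mathcal T,y)$ into $\mathbb C$ that fixes $k$ and sends $(\mathcal T,y)$ to $(\mathcal T^\dagger,y^\dagger)$. Extend it to $\tau:F\to\mathbb C$.

By induction along the run, every computed number has a real image. This is clear for the input, the constants and arithmetic steps, and sign tests create no number. If $\lambda$ is an eigenvalue of a computed symmetric matrix $A$, then $\tau(\lambda)$ is an eigenvalue of $\tau(A)$, which is real and symmetric. Hence $y^\dagger=\tau(y)$ is real.

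Generic inputs are dense, and Hurwitz's theorem on limits of zeros extends the conclusion to all inputs. □

**Theorem 7.** *Let $N\ge3$, all $I_n\ge2$, and $\mathbb K=\mathbb R$ or $\mathbb C$. For every SVD algorithm and almost every $\mathcal T\in\mathbb K^{I_1\times\cdots\times I_N}$, the algorithm returns neither a stationary point of (1), nor the energy of one, nor $p^{\min}$. If the algorithm is bounded, the inputs on which it does return one of these lie in an algebraic hypersurface.*

*Proof.* From any of these outputs, finitely many arithmetic steps give the energy of a stationary point. On a generic input, this energy is a root of $P(\mathcal T,\cdot)$. Lemma 6 would make $P$ real-rooted, against Theorem 5(iii). For a bounded algorithm, the success set is semialgebraic and null, so it lies in a hypersurface. □

### D. Adding radicals and polynomial roots

Let $R$ be the set of inputs having exactly $D$ stationary points. A generic input lies in $R$ if and only if all roots of $P(\mathcal T,\cdot)$ are real. The complement of $R$ has interior points by Theorem 5(iii). We do not assert that $R$ has positive measure in every format.

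**Theorem 8.** *Under the assumptions of Theorem 7:*

*(a) An extended algorithm of degree $D-1$ computes the energy of no stationary point, for almost every input outside $R$.*

*(b) If, in addition, all its eigenvalue steps have size less than $D$, it fails in this sense for almost every input.*

*(c) Both statements are sharp. Arithmetic, sign tests and one root-finding step of degree $D$ give the best rank-1 approximation of almost every input. For almost every input in $R$, this step can be replaced by one Cholesky factorization and one eigenvalue step, both of size $D$.*

*Proof.* Fix a generic input. Call a field $F$, with $k(\mathcal T)\subset F\subset\mathbb C$, *insufficient* if the Galois group of $P(\mathcal T,\cdot)$ over $F$ contains the alternating group $A_D$. Such a field contains no root of $P(\mathcal T,\cdot)$, and its subfields containing $k(\mathcal T)$ are insufficient too. The field $k(\mathcal T)$ is insufficient.

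Let $F$ be insufficient and let $F'/F$ be finite and Galois. The group over $F'$ is normal in the group over $F$. Since $D\ge5$, either $F'$ is insufficient or it contains all the roots. In the second case, $\operatorname{Gal}(F'/F)$ has $A_D$ or $S_D$ as a quotient. This is impossible if $\operatorname{Gal}(F'/F)$ is solvable, or if its order is at most $(D-1)!<D!/2$.

The results of a radical or root-finding step lie in the field obtained by adjoining in turn $i$, the roots of the polynomial concerned, and the roots of its conjugate. Each of these three extensions is of one of the two kinds just considered. So these steps keep the field of computed numbers insufficient. An eigenvalue step of size less than $D$ is a special case, which proves (b).

An eigenvalue step of any size produces a Galois extension contained in $\mathbb R$. If $\mathcal T\notin R$, this extension cannot contain all the roots. This proves (a).

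For (c), take the largest real root of $P(\mathcal T,\cdot)$ and apply (6). When $\mathcal T\in R$, we use Hermite's construction. Newton's identities give the power sums $s_j$ of the roots $z_i$. The Hankel matrices $K_0=(s_{i+j})$ and $K_1=(s_{i+j+1})$, with $0\le i,j<D$, equal $\Phi\Phi^{\mathsf T}$ and $\Phi\operatorname{diag}(z_i)\Phi^{\mathsf T}$, where $\Phi$ is a real invertible Vandermonde matrix. If $K_0=CC^{\mathsf T}$ is the Cholesky factorization, then $C^{-1}\Phi$ is orthogonal. The symmetric matrix $C^{-1}K_1C^{-\mathsf T}$ therefore has eigenvalues $z_i$. □

Part (c) is a statement of existence, with no claim of efficiency.

## IV. Size of the Degree and of the Exceptional Set

Table I evaluates (5). In its last row, the real value is taken from [12], and the complex bound follows from it by the Cauchy–Schwarz inequality. The last two formats appear in the experiments of [1].

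**TABLE I.** Degree $D$ of the best rank-1 approximation.

| Format | $\mathbb K=\mathbb R$ | $\mathbb K=\mathbb C$ |
|---|---|---|
| $2\times2\times2$ | 6 | 8 |
| $2\times2\times2\times2$ | 24 | 104 |
| $3\times3\times3$ | 37 | 171 |
| $3\times4\times5$ | 138 | 1736 |
| $20\times20\times20$ | $\approx1.8\cdot10^{16}$ | $>4\cdot10^{28}$ |

We now bound the measure of $R$. The Kac–Rice formula used below is due to Draisma and Horobeţ in the real case [16]. Dartois and McKenna developed the method, and the associated determinant estimates, for both fields [17].

**Proposition 9.** *Fix $N\ge3$, take all $I_n=I$, and put $\mu=\beta N(I-1)$. Then $D\ge(N-1)^\mu I^{-\beta N(N-2)}$. If the real coordinates of $\mathcal T$ are independent standard Gaussians, then as $I\to\infty$,*

$$\Pr(\mathcal T\in R)\le(N-1)^{-\mu/2+o(I)}.$$

*By Theorem 8(a), this also bounds the success probability of every extended algorithm of degree $D-1$.*

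*Proof.* Choose $c_1+\cdots+c_{N-1}=I-1$ with the largest multinomial coefficient, which is at least $(N-1)^{I-1}/I^{N-2}$. Every word with $c_i$ copies of the letter $n+i\pmod N$ in its $n$-th block, for all $n$ and $i$, is counted by $E(I-1,\dots,I-1)$. This gives the bound on $D$.

Let $\nu$ be the number of stationary points. By orthogonal or unitary invariance, the Kac–Rice density is constant, and can be evaluated at $e_0^{\otimes N}$. There, stationarity means that the $\mu$ real coordinates of the entries with exactly one nonzero index vanish. The Jacobian of these equations involves only the entries with no or two nonzero indices. One obtains

$$\mathbb E\nu=\left(\frac{\Gamma(\beta/2)}{2^{\beta(I-1)/2}\,\Gamma(\beta I/2)}\right)^{N}\mathbb E\,|\det(\rho\,\mathrm{Id}-A)|. \tag{7}$$

The prefactor, in which $\Gamma$ is Euler's function, is the volume of $(\mathbb{KP}^{I-1})^N$ times $(2\pi)^{-\mu/2}$. The variable $\rho$ is the norm of a standard Gaussian vector in $\mathbb R^\beta$. The matrix $A$, independent of $\rho$, is the $\mu\times\mu$ symmetric matrix of the real quadratic form $2\operatorname{Re}\sum_{n<m}z_n^{\mathsf T}G_{nm}z_m$ on $(\mathbb K^{I-1})^N$, where the $G_{nm}$ have independent standard Gaussian real coordinates.

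We have $\mathbb EA^2=\sigma^2\mathrm{Id}$, with $\sigma^2=\beta(N-1)(I-1)$, and $A$ consists of $\beta\times\beta$ blocks that are independent up to symmetry. In Wick's expansion of $\mathbb E\operatorname{tr}A^{2q}$, each noncrossing pairing thus contributes $\mu\sigma^{2q}$, and each crossing pairing contributes $O(I^q)$. Hence the mean spectral measure of $A/\sigma$ tends to the semicircle law $\omega$ on $[-2,2]$, in moments and therefore in Wasserstein distance.

For $\eta>0$, the function $f(x)=\log\max(|x|,\eta)$ is $1/\eta$-Lipschitz. The semicircle potential satisfies $\int\log|u-x|\,d\omega(x)\le u^2/4-1/2$ for all real $u$ [18], and the density of $\omega$ is at most $1/\pi$. So, uniformly in $u$,

$$\mathbb E\operatorname{tr}f(u-A/\sigma)\le\mu\big(u^2/4-1/2+2\eta/\pi+o(1)\big).$$

By the Hoffman–Wielandt inequality, this trace is an $O(1/\eta)$-Lipschitz function of the Gaussian variables. Gaussian concentration then gives

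$$\mathbb E|\det(\rho\,\mathrm{Id}-A)|\le\sigma^\mu\,e^{\mu(-1/2+2\eta/\pi+o(1))+O(\eta^{-2})}\;\mathbb E\,e^{\mu\rho^2/(4\sigma^2)}.$$

The last factor is bounded, because $\mu/(4\sigma^2)=N/(4(N-1))\le3/8$. Insert this in (7), apply Stirling's formula, and let $\eta\to0$ after $I\to\infty$. The result is $\mathbb E\nu\le(N-1)^{\mu/2+o(I)}$. Markov's inequality $\Pr(\mathcal T\in R)\le\mathbb E\nu/D$ finishes the proof. □

## V. Discussion on Higher Ranks

THOSVD, ST-HOSVD and the tensor-train SVD [19] are also used at higher ranks. The obstruction persists there, although we prove failure only on an open set and only for bounded algorithms.

**Theorem 10.** *Let $N\ge3$ and $1\le r<\min_nI_n$. Let $M_r$ be the set of tensors over $\mathbb K$ of CP rank at most $r$, or of multilinear rank at most $(r,\dots,r)$, or with all tensor-train ranks at most $r$. Every bounded SVD algorithm fails to compute $\operatorname{dist}(\mathcal T,M_r)$ on some nonempty open set of inputs.*

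*Proof.* Suppose that the algorithm succeeds on a dense set, and let $f=\operatorname{dist}(\cdot,M_r)^2$. The success set is semialgebraic, so it contains a dense open set. Since the tree is finite, at the generic inputs of that set $f(\mathcal T)$ is a root of one of finitely many irreducible polynomials over $k$. Those that occur are real-rooted by Lemma 6. Their product $Q$ is nonzero and real-rooted, and $Q(\mathcal T,f(\mathcal T))=0$ for all inputs by continuity.

Put $\mathcal A=\sum_{i=2}^re_i^{\otimes N}$. Let $\mathcal B$ be a variable $2\times\cdots\times2$ tensor over $\mathbb K$, placed on the indices $\{0,1\}^N$. Fix an input $\mathcal C$ with $Q(\mathcal A+\mathcal C,\cdot)\ne0$, and set $\mathcal T_\varepsilon=\varepsilon^{-1}\mathcal A+\mathcal B+\varepsilon\mathcal C$. We claim that

$$\lim_{\varepsilon\to0}f(\mathcal T_\varepsilon)=p^{\min}(\mathcal B)^2. \tag{8}$$

The upper bound follows by adding to $\varepsilon^{-1}\mathcal A$ a best rank-1 approximation of $\mathcal B$.

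For the lower bound, take nearly optimal points $\varepsilon^{-1}\mathcal A+\mathcal Y_\varepsilon\in M_r$. The $\mathcal Y_\varepsilon$ are bounded. Let $\mathcal Y$ be any limit point. Consider an unfolding whose rank is at most $r$ on $M_r$. Form the minor of size $r+1$ using the $r-1$ rows and columns occupied by $\mathcal A$, together with two rows and two columns of the $\{0,1\}^N$ block. This minor vanishes. Multiplying it by $\varepsilon^{r-1}$ and passing to the limit shows that the corresponding $2\times2$ minor of $\mathcal Y$ vanishes.

All these unfoldings of the $\{0,1\}^N$ block of $\mathcal Y$ thus have rank at most one. In each of the three cases, the block itself then has rank at most one. Hence $\|\mathcal B-\mathcal Y\|\ge p^{\min}(\mathcal B)$, which proves (8).

The expression $Q(\mathcal T_\varepsilon,z)$ is a nonzero Laurent polynomial in $\varepsilon$. Let $Q_0(\mathcal B,z)$ be its lowest nonzero coefficient. It is real-rooted by Hurwitz's theorem, and it vanishes at $z=p^{\min}(\mathcal B)^2$ by (8). For generic $\mathcal B$, the polynomial $Q_0(\mathcal B,\|\mathcal B\|^2-z)$ therefore shares a root with the polynomial $P(\mathcal B,z)$ of the format $2\times\cdots\times2$. As $P$ is irreducible, it divides $Q_0(\mathcal B,\|\mathcal B\|^2-z)$. This contradicts Theorem 5(iii). □

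## VI. Conclusions

In every real or complex format with $N\ge3$ and all $I_n\ge2$, no finite combination of arithmetic, sign tests and SVDs reaches a stationary point of (1), outside a null set of tensors. The gap between SeROAP and the optimum can therefore be narrowed by further SVDs, but almost never closed. Even with radicals, an algorithm that is exact almost everywhere must solve a polynomial equation of degree at least $D$ that is not a symmetric eigenproblem, and degree $D$ suffices.

These results concern exact computation. They do not limit approximation to a prescribed accuracy, nor exact methods for null sets such as orthogonally decomposable tensors. We leave open the Galois groups at higher ranks, and the question of which complex formats have a set $R$ of positive measure.
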